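# Convergence of the extended ASAP algorithm with nonsmooth nonseparable couplings via the Ax–Schanuel theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extended alternating structure-adapted proximal gradient (eASAP) algorithm of Gao, Cui, Zhang and Han minimizes a smooth function plus a nonsmooth coupling, one block at a time. Its convergence theorem assumes an Aubin property that fails at the kinks of the coupling. We prove convergence in the presence of kinks. Let the data be semialgebraic, and let the coupling be polyhedral, or any finite maximum of smooth functions if the blocks are scalar. If the objective contains the term $\varepsilon\sum_j\log\cosh z_j$, with $\varepsilon>0$ arbitrarily small, then every bounded sequence of iterates converges. This holds for every starting point and every order of the blocks, and the distance to the limit is bounded by a power of the objective gap. The proof replaces the Kurdyka–Łojasiewicz argument by a work estimate along finitely many directions and Ax's transcendence theorem. For polyhedral couplings, no added term is needed when the smooth part is generic or strictly convex. A quartic example with coupling $\|x-y\|_1$ shows that semialgebraicity alone is not enough.

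## 1. Introduction

We study the problem
$$
\min_{z=(x,y)\in\mathbb R^N} J(z):=f(z)+H(z),\qquad f(z)=F(x_1,\dots,x_s)+G(y_1,\dots,y_t), \tag{1.1}
$$
where $F$ and $G$ are smooth and possibly nonconvex, and the nonsmooth function $H$ ties the blocks together. The splitting of $f$ matters below only where $F$ and $G$ are named.

When $H$ is not separable, block coordinate descent can stop at a noncritical point [20]. Its natural target is therefore a *block stationary* point, at which no single block has a descent direction. Tseng [17] showed that cluster points are of this kind under mild conditions. It is harder to show that there is only one cluster point. Attouch et al. [2] and Bolte et al. [5] did so for smooth couplings, using the Kurdyka–Łojasiewicz (KŁ) inequality, and their results extend to essentially cyclic orders [6, 21]. For the ASAP algorithm, Nikolova and Tan [14] allowed couplings that are differentiable in one of two blocks.

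All these proofs bound a subgradient of $J$ by the last few steps. At a noncritical block stationary point the steps vanish and the subgradients do not, so no such bound is available.

Gao, Cui, Zhang and Han [12] extended ASAP to (1.1). They recover the bound by assuming that the partial subdifferentials have the Aubin property at block stationary points. This excludes the kinks of the coupling. For $H=\mu\|x-Py\|_1$, the Aubin property forces the partial derivatives in $x$ to tend to zero at such a point. But wherever an entry of $x-Py$ vanishes, one of them jumps by $2\mu$.

Little is known once kinks are present. Voráček and Werner [19] proved that a version of coordinate descent converges on convex piecewise affine functions, with no smooth part. Latafat et al. [13] allow a nonseparable nonsmooth term, but use its proximal map in all variables at once. The closest analogue of our results is due to Dinh, Kurdyka and Orro [8]. For certain sub-Riemannian gradient flows, they show that the Łojasiewicz gradient inequality fails although trajectories of generic polynomials converge.

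This paper makes the following contributions.

1. **Convergence for all semialgebraic data.** Let $H$ be polyhedral, or a finite maximum of smooth semialgebraic functions if the blocks are scalar. Let $f$ be semialgebraic plus
$$R_\varepsilon(z):=\varepsilon\sum_{j=1}^N\log\cosh z_j,\qquad\varepsilon>0.$$
Then every bounded eASAP sequence converges, in any block order, and
$$\|z^k-z^*\|\le C\big(J(z^k)-J(z^*)\big)^\theta$$
(Theorem 4.7). Nothing is assumed about the cluster points. A logistic or Poisson loss with a design matrix of full column rank can take the place of $R_\varepsilon$.

2. **Convergence with no added term.** For a generic pair $(F,G)$, bounded sequences converge for all polyhedral couplings simultaneously. We also treat strictly convex $f$ and generic polynomial data (Theorem 4.9).

3. **A counterexample.** For $H=\|x-y\|_1$ there are quartic polynomials $F,G$ for which ASAP is bounded and nonconvergent from an open set of starting points (Theorem 5.2). Unlike the smooth convex examples of Bolte and Pauwels [4], this objective is semialgebraic. So $R_\varepsilon$ can be neither omitted nor replaced by a fixed semialgebraic term, such as a ridge penalty.

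4. **A different proof technique.** Each step is split along finitely many fixed directions, and the absolute work done along them is summable. A path can travel far with little work only if a certain system of equations has a continuum of solutions. Ax's theorem [3] rules this out.

The motivating application in [12] is the coupled tensor decomposition model of [11],
$$
\min_{A,B}\ \tfrac12\|\mathcal Y-[\![A_1,A_2,A_3]\!]\|_F^2+\tfrac12\|\mathcal Y'-[\![B_1,B_2,B_3]\!]\|_F^2+\mu H(A,B), \tag{1.2}
$$
where $[\![\cdot]\!]$ is the CP tensor with the given factor matrices. Table 1 lists couplings covered here. The first four come from [12]. The remaining coupling of [12], the $\ell^p$ quasi-norm, is not a finite maximum of smooth functions and is not treated.

**Table 1.** Some couplings covered by Theorem 4.7.

| Coupling | $H$ | Blocks |
|---|---|---|
| Hybrid Gauss | $\lVert\mathrm{vec}(A-PB)\rVert_2^2$ | arbitrary |
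| Joint Gauss | positive definite quadratic form | arbitrary |
| Laplacian | $\lVert\mathrm{vec}(A-PB)\rVert_1$ | arbitrary |
| Uniform | $\lVert\mathrm{vec}(A-PB)\rVert_\infty$ | arbitrary |
| Folded concave | MCP or SCAD penalty of $A-PB$ | arbitrary |
| Joint linear constraints | indicator of a polyhedron | arbitrary |
| Robust fit | $\lVert\mathrm{vec}(\mathcal Y-[\![A_1,A_2,A_3]\!])\rVert_1$ | scalar |

Section 2 contains the geometric tools and Section 3 the algorithm. Section 4 proves convergence. Section 5 treats (1.2) and the counterexample, and Section 6 concludes.

## 2. Preliminaries

Throughout, $\mathbb B\subset\mathbb R^N$ is a closed Euclidean ball and $\pi_L$ is the orthogonal projector onto a subspace $L$. Exponentials and powers of vectors are taken entrywise. A *continuum* is a compact connected set with more than one point.

### 2.1. Definable maps

"Definable" means definable in $\mathbb R_{\rm an}$, that is, globally subanalytic. This class contains semialgebraic maps and restrictions of real analytic maps to closed balls, and it is closed under composition. We use three standard facts [10].

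- **(D1)** An infinite definable set contains a nonconstant real analytic arc.
- **(D2)** If all fibres of a definable map are finite, their cardinalities are bounded.
- **(D3)** If $g_1,g_2\ge0$ are continuous definable functions on a compact set and $g_1^{-1}(0)\subset g_2^{-1}(0)$, then $g_1\ge c\,g_2^\alpha$ for some $c,\alpha>0$.

We also use the dimension theory of semialgebraic sets [9, Chapter 4]. Semialgebraic maps do not raise dimension. If such a map has fibres of dimension at most $a$ and image of dimension at most $b$, its domain has dimension at most $a+b$. A semialgebraic subset of $\mathbb R^{n+1}$ of dimension at most $n$ lies in the zero set of a nonzero polynomial.

**Lemma 2.1.** *Let $\Phi$ be a continuous map from $\mathbb B$ to a finite-dimensional normed space that is not constant on any continuum. For each $\delta>0$ there is $\eta(\delta)>0$ such that*
$$\operatorname{diam}\Phi(C)\ge\eta(\delta)\quad\text{for every continuum }C\subset\mathbb B\text{ with }\operatorname{diam}C\ge\delta .$$
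*If $\Phi$ is definable with finite fibres, one can take $\eta(\delta)=c\delta^\alpha$ with $c,\alpha>0$.*

*Proof.* The continua in $\mathbb B$ of diameter at least $\delta$ form a compact space in the Hausdorff metric. On this space $\operatorname{diam}\Phi(C)$ is continuous and positive, which proves the first claim.

For the second, let $\nu\ge1$ bound the size of the fibres, by (D2). On $\mathbb B^{\nu+1}$ put
$$g_1=\max_{i,j}\|\Phi(z_i)-\Phi(z_j)\|,\qquad g_2=\min_{i\ne j}\|z_i-z_j\|.$$
If $g_1=0$ then $g_2=0$, so $g_1\ge c\,g_2^\alpha$ by (D3). A continuum of diameter at least $\delta$ contains points $z_0,\dots,z_\nu$ with $\|z_j-z_0\|=j\delta/\nu$. For these points $g_2\ge\delta/\nu$. ∎

### 2.2. The Ax–Schanuel theorem

**Theorem 2.2** (Ax [3, Corollary 1]). *Let $n\ge1$, and let $\xi_1,\dots,\xi_n\in\mathbb C[[t]]$ have zero constant terms and be linearly independent over $\mathbb Q$. Then the field $\mathbb C(\xi_1,\dots,\xi_n,e^{\xi_1},\dots,e^{\xi_n})$ has transcendence degree at least $n+1$ over $\mathbb C$.*

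**Definition 2.3.** A function $R\in C^2(\mathbb R^N)$ is an *exponential term* if $\nabla^2R$ is positive definite everywhere and
$$\nabla R(z)=S(e^{Qz})$$
for a matrix $Q\in\mathbb R^{q\times N}$ and a $C^1$ semialgebraic map $S:(0,\infty)^q\to\mathbb R^N$.

The function $R_\varepsilon$ is an exponential term, because $\tanh t=(e^{2t}-1)/(e^{2t}+1)$. It is also nonnegative and coercive, and its gradient is $\varepsilon$-Lipschitz. If $Q$ is injective, $\sum_j\log(1+e^{(Qz)_j})$ and $\sum_je^{(Qz)_j}$ are exponential terms too.

The next lemma plays a dimension count against Theorem 2.2. This is a standard way of using Ax's theorem, which has recently served to prove that Gaussian mixtures have finitely many modes; see [1], [15] and the work of Wang described in [15].

**Lemma 2.4.** *Let $R$ be an exponential term. Let finitely many vectors $v_a$ span a subspace $L$, and let $g_a:\mathbb R^N\to\mathbb R$ be semialgebraic. Then, for every $\bar z$, the set*
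$$Z=\{z\in\mathbb B\cap(\bar z+L):\ \langle\nabla R(z),v_a\rangle=g_a(z)\ \text{for all }a\}$$
*is finite.*

*Proof.* The set $Z$ is definable. If it is infinite, (D1) gives a nonconstant analytic arc $\zeta:(-1,1)\to Z$. Put
$$z_0=\zeta(0),\qquad L_0=\operatorname{span}\{\zeta(t)-z_0: |t|<1\}\subset L,\qquad \xi(t)=Q(\zeta(t)-z_0).$$
Let $\Gamma=\{\lambda\in\mathbb Z^q:\langle\lambda,\xi(t)\rangle\equiv0\}$, and let $L_1=\Gamma^\perp\subset\mathbb R^q$. Then $QL_0\subset L_1$, and $n:=\dim L_1$ is the dimension of the $\mathbb Q$-span of $\xi_1,\dots,\xi_q$. Since $\nabla^2R$ is invertible, $Q$ is injective. Hence $n\ge1$.

The set $T=\{e^{Qz_0+u}:u\in L_1\}$ is a smooth manifold of dimension $n$. It is semialgebraic, being cut out of the positive orthant by the equations $\prod_jw_j^{\lambda_j}=e^{\langle\lambda,Qz_0\rangle}$, with $\lambda$ in a basis of $\Gamma$.

Define $\Sigma:T\to L_0$ by $\Sigma(w)=\pi_{L_0}S(w)$. For $v\in L_0$ we have $e^{Q(z_0+v)}\in T$ and
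$$\Sigma(e^{Q(z_0+v)})=\pi_{L_0}\nabla R(z_0+v).$$
The derivative of the right side in $v$ is positive definite on $L_0$. So $\Sigma$ is a submersion at $w^0=e^{Qz_0}$, and hence on the intersection $T_0$ of $T$ with a small open ball around $w^0$.

Consider the semialgebraic set
$$Y=\{(z,w)\in(z_0+L_0)\times T_0:\ \langle S(w),v_a\rangle=g_a(z)\ \text{for all }a\}.$$
For fixed $z$, its equations determine $\pi_LS(w)$, and therefore $\Sigma(w)$. Thus the fibres of $Y$ over $z_0+L_0$ have dimension at most $n-\dim L_0$, and $\dim Y\le n$.

For small $t$, the point $(\zeta(t),e^{Q\zeta(t)})$ lies in $Y$. The affine map $(z,w)\mapsto(Q(z-z_0),(w_j/w^0_j)_j)$ sends it to $(\xi(t),e^{\xi(t)})$. This last arc therefore lies in a semialgebraic set of dimension at most $n$, so any $n+1$ of its coordinates satisfy a nontrivial polynomial relation. This contradicts Theorem 2.2, applied to $n$ of the $\xi_j$ that are independent over $\mathbb Q$. ∎

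## 3. Extended ASAP algorithm

Let $E_1,\dots,E_p\subset\mathbb R^N$ be the coordinate subspaces of the blocks. The proofs allow any finite family of subspaces, overlapping or not.

**Assumption 3.1.**

(i) $H=\max_{1\le m\le M}h_m+\iota_X$, where $\iota_X$ is the indicator function of a nonempty closed convex polyhedron $X$.

(ii) The functions $f,h_1,\dots,h_M$ have locally Lipschitz gradients on $\mathbb R^N$.

(iii) For each $i$, the vectors $\pi_{E_i}(\nabla h_m(z)-\nabla h_{m'}(z))$, over all $z,m,m'$, lie in a finite union of lines through the origin.

Condition (iii) says that the kinks of $H$ have finitely many orientations inside each block. It holds when all $h_m$ are affine, in which case we call $H$ *polyhedral*. It survives the addition of a smooth function to $H$, which covers the Gauss, MCP and SCAD couplings. It is automatic when all blocks are scalar.

Write $f_m=f+h_m$. For $z\in X$, let $\mathcal M(z)$ be the set of indices attaining the maximum in (i), and let $T_X(z)$ be the tangent cone of $X$. The directional derivative of $J$ is
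$$
J'(z;v)=\max_{m\in\mathcal M(z)}\langle\nabla f_m(z),v\rangle\quad\text{for }v\in T_X(z), \tag{3.1}
$$
and $+\infty$ for other $v$. The *slope in block $i$* is
$$\sigma_i(z)=\sup\{-J'(z;v):v\in E_i,\ \|v\|\le1\}\ge0 .$$
A point is *block stationary* if all its slopes vanish. Equivalently, zero lies in every partial subdifferential, as in the set $\mathcal Z^*$ of [12].

We count each block update as one iteration.

> **Algorithm 1** (eASAP in arbitrary order). Fix $z^0\in X$, $\gamma>1$ and $\underline\tau>0$. For $k=0,1,\dots$, choose any block $i_k$, a number $\tau_k\ge\underline\tau$ and
> $$z^{k+1}\in\operatorname*{argmin}_{z\in z^k+E_{i_k}}\Big\{H(z)+\langle\nabla f(z^k),z-z^k\rangle+\frac{\tau_k}2\|z-z^k\|^2\Big\} \tag{3.2}$$
> such that
> $$f(z^{k+1})\le f(z^k)+\langle\nabla f(z^k),z^{k+1}-z^k\rangle+\frac{\tau_k}{2\gamma}\|z^{k+1}-z^k\|^2. \tag{3.3}$$

Inequality (3.3) holds whenever $\tau_k$ is at least $\gamma$ times a Lipschitz constant of the partial gradient. With the cyclic order, this is the algorithm of [12]. With two blocks it is ASAP [14].

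Our convergence proof applies to a wider class of sequences.

**Definition 3.2.** A sequence $\{z^k\}\subset X$ is *admissible* if $u^k:=z^k-z^{k+1}\in E_{i_k}$ for some indices $i_k$, and
$$\sum_ke_k<\infty,\qquad\text{where } e_k:=\|u^k\|^2+\|u^k\|\,\sigma_{i_k}(z^{k+1}).$$

**Remark 3.3.** Admissibility does not require $J(z^k)$ to decrease. It holds for any block method, including inexact and inertial ones, whose steps $\|u^k\|$ and residuals $\sigma_{i_k}(z^{k+1})$ are square summable.

## 4. Convergence analysis

Assumption 3.1 is in force throughout this section. We fix a ball $\mathbb B$ and a common Lipschitz constant $\ell\ge1$ of $\nabla f,\nabla f_1,\dots,\nabla f_M$ on $\mathbb B$. Section 4.1 bounds the work of the iterates from above, and Section 4.2 bounds it from below. Sections 4.3 and 4.4 verify the hypothesis of the lower bound.

### 4.1. Descent property of Algorithm 1

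**Lemma 4.1.** *Every sequence generated by Algorithm 1 that stays in $\mathbb B$ satisfies*
$$
J(z^k)-J(z^{k+1})\ge\frac{\gamma-1}{2\gamma}\tau_k\|u^k\|^2,\qquad \sigma_{i_k}(z^{k+1})\le(\tau_k+\ell)\|u^k\|. \tag{4.1}
$$
*Hence $e_k\le C_1(J(z^k)-J(z^{k+1}))$, with $C_1$ depending only on $\gamma,\underline\tau,\ell$, and the sequence is admissible.*

*Proof.* Compare the values at $z^{k+1}$ and $z^k$ in (3.2) and add (3.3). This gives the first inequality. Optimality in (3.2) gives
$$H'(z^{k+1};v)+\langle\nabla f(z^k)-\tau_ku^k,v\rangle\ge0\quad\text{for all }v\in E_{i_k},$$
which implies the second. We may then take $C_1=\frac{2\gamma}{\gamma-1}\big(1+\frac{1+\ell}{\underline\tau}\big)$. Since $J$ is bounded on $\mathbb B\cap X$, the $e_k$ are summable. ∎

We now split each step into directions drawn from a fixed finite set. The idea is related to Rockafellar's elementary vectors [16], which Tseng and Yun [18] used for linearly constrained coordinate descent.

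**Lemma 4.2.** *There are a finite set $\mathcal D$ of unit vectors and a constant $\kappa\ge1$, both independent of $f$, with the following property. If $z,z^+\in X$ and $u=z-z^+\in E_i$, then there are $m\in\mathcal M(z^+)$ and numbers $s_v\ge0$ such that*
$$u=\sum_{v\in\mathcal D}s_vv,\qquad\sum_{v\in\mathcal D}s_v\le\kappa\|u\|,$$
*and every $v$ with $s_v>0$ satisfies $v\in E_i$ and $J'(z^+;v)=\langle\nabla f_m(z^+),v\rangle$.*

*Proof.* Choose $m\in\mathcal M(z^+)$ maximizing $\langle\nabla h_m(z^+),u\rangle$. Then $u$ belongs to the polyhedral cone
$$K=\{v\in E_i\cap T_X(z^+):\ \langle\nabla h_{m'}(z^+)-\nabla h_m(z^+),v\rangle\le0\ \text{ for all }m'\in\mathcal M(z^+)\}.$$
By (3.1), $J'(z^+;v)=\langle\nabla f_m(z^+),v\rangle$ on $K$.

A polyhedron has finitely many tangent cones. By Assumption 3.1(iii), the inequalities defining $K$ cut out only finitely many different half-spaces of $E_i$ as $z^+$ varies. So only finitely many cones $K$ occur. Fix a finite set of unit generators for each, and let $\mathcal D$ be their union.

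By Carathéodory's theorem, $u$ is a nonnegative combination of linearly independent generators of $K$. Since $\mathcal D$ has finitely many linearly independent subsets, the coefficients sum to at most a fixed multiple of $\|u\|$. ∎

Let $\mathcal A=\mathcal D\times\{1,\dots,M\}$. For $a=(v,m)\in\mathcal A$, put
$$v_a=v,\qquad\phi_a(z)=\langle\nabla f_m(z),v\rangle .$$
Each $\phi_a$ is $\ell$-Lipschitz on $\mathbb B$.

A *controlled path* is a continuous piecewise affine curve $\zeta$ in $\mathbb B$, defined on a compact interval, together with piecewise constant functions $s_a\ge0$ such that $\dot\zeta=-\sum_as_av_a$. Its *work* is
$$W(\zeta)=\int\sum_{a\in\mathcal A}s_a(t)\,|\phi_a(\zeta(t))|\,dt .$$

**Lemma 4.3.** *Let $\{z^k\}\subset\mathbb B$ be admissible and let $k<k'$. The polygon through $z^k,\dots,z^{k'}$ is a controlled path, with*
$$
W\le J(z^k)-J(z^{k'})+2\kappa\ell\sum_{j=k}^{k'-1}e_j. \tag{4.2}
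$$

*Proof.* It suffices to treat one step from $z$ to $z^+$ in block $i$, traversed in unit time. Put $u=z-z^+$ and $\sigma=\sigma_i(z^+)$. Take $m$ and $s_v$ from Lemma 4.2. Set $s_{(v,m)}=s_v$, and let the other controls be zero.

If $s_a>0$, then $\phi_a(z^+)=J'(z^+;v_a)\ge-\sigma$. So, on the whole segment,
$$|\phi_a(\zeta(t))|\le\phi_a(z^+)+2\sigma+\ell\|u\| .$$
Since $f_m(z^+)=J(z^+)$ and $f_m(z)\le J(z)$, we also have
$$\sum_as_a\phi_a(z^+)=\langle\nabla f_m(z^+),u\rangle\le J(z)-J(z^+)+\frac\ell2\|u\|^2 .$$
The work of the step is thus at most
$$J(z)-J(z^+)+\frac\ell2\|u\|^2+\kappa\|u\|(2\sigma+\ell\|u\|).$$
Because $\kappa,\ell\ge1$, this proves (4.2). ∎

### 4.2. A convergence criterion

For $I\subset\mathcal A$, define
$$L_I=\operatorname{span}\{v_a:a\in I\},\qquad\Phi_I(z)=\big(\pi_{L_I^\perp}z,\ (\phi_a(z))_{a\in I}\big).$$
The target of $\Phi_I$ carries the norm $\|(w,(c_a))\|=\max\{\|w\|,\max_a|c_a|\}$.

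**Definition 4.4.** Problem (1.1) is *rigid* if none of the maps $\Phi_I$ is constant on a continuum.

Informally, one cannot move within the span of some of the directions $v_a$ while keeping all the corresponding derivatives $\phi_a$ fixed.

**Lemma 4.5.** *If the problem is rigid, then for each $\delta>0$ there is $\Lambda(\delta)>0$ such that every controlled path of diameter at least $\delta$ has work at least $\Lambda(\delta)$. If all $\Phi_I|_{\mathbb B}$ are definable with finite fibres, one can take $\Lambda(\delta)=c\delta^\beta$ with $c,\beta>0$.*

*Proof.* Only $\delta\le\operatorname{diam}\mathbb B$ matters. On this range, choose one function $\eta$ from Lemma 2.1 that serves all $\Phi_I$ and satisfies $\eta(\delta)\le\delta$. In the definable case it can still be taken of the form $c\delta^\alpha$. Define the decreasing sequence
$$\delta_0=\delta,\qquad\delta_{n+1}=\frac{\eta(\delta_n)}{4\ell}.$$

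Say that a subarc of the path has *level $n$* if its diameter is at least $\delta_n$ and there is a set $I$ with $|\mathcal A\setminus I|=n$ such that
$$|\phi_a|\ge\delta_n\ \text{ on the subarc, for all }a\notin I .$$
The whole path has level $0$. Take a subarc of the largest possible level $n\le|\mathcal A|$, with its set $I$, and write $\eta_n=\eta(\delta_n)$.

We claim that each $\phi_a$ with $a\in I$ oscillates by less than $\eta_n$ on this subarc. Otherwise its range is an interval of length at least $\eta_n$. That range contains a closed interval of length $\eta_n/4$ at distance at least $\eta_n/4$ from zero. By continuity, on some smaller subarc $\phi_a$ stays in this interval and attains both endpoints. The smaller subarc has diameter at least $\eta_n/(4\ell)=\delta_{n+1}$, and $|\phi_a|\ge\delta_{n+1}$ on it. So it has level $n+1$, with the set $I\setminus\{a\}$. This contradicts the choice of $n$.

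The image of our subarc under $\Phi_I$ has diameter at least $\eta_n$. By the claim, its image under $\pi_{L_I^\perp}$ must have diameter at least $\eta_n$. This projector annihilates $v_a$ for $a\in I$, so $\int\sum_{a\notin I}s_a\,dt\ge\eta_n$ over the subarc. Therefore
$$W\ge\delta_n\eta_n\ge\delta_{|\mathcal A|+1}^2=:\Lambda(\delta).$$
If $\eta$ is a power function, so is $\Lambda$. ∎

**Theorem 4.6.** *Suppose that the problem is rigid.*

(i) *Every bounded admissible sequence converges. In particular, so does every bounded sequence generated by Algorithm 1.*

(ii) *For Algorithm 1, the limit is block stationary provided that*
$$
\sum_{k:\,i_k=i}\frac1{\tau_k}=\infty\quad\text{for every block }i. \tag{4.3}
$$

(iii) *Suppose that all $\Phi_I|_{\mathbb B}$ are definable with finite fibres. Then there are $C,\theta>0$, depending only on the problem, $\mathbb B$, $\gamma$ and $\underline\tau$, such that every sequence generated by Algorithm 1 that stays in $\mathbb B$ satisfies*
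$$
\|z^k-z^{k'}\|\le C\big(J(z^k)-J(z^{k'})\big)^\theta\quad\text{for all }k\le k'. \tag{4.4}
$$

*Proof.* (i) Choose $\mathbb B$ to contain the sequence. By (4.2), the works of the individual steps have a finite sum. Given $\delta>0$, the work after some index $k_0$ is therefore less than $\Lambda(\delta)$. Lemma 4.5 gives $\|z^k-z^{k'}\|<\delta$ for all $k,k'\ge k_0$. Hence the sequence converges to some $z^*\in X$.

(ii) By (4.1), $\sum_k(\tau_k\|u^k\|)^2/\tau_k<\infty$. Fix $i$. By (4.3), $\tau_k\|u^k\|\to0$ along a subsequence with $i_k=i$. By (4.1) again, $\sigma_i(z^{k+1})\to0$ along it.

Let $v\in E_i\cap T_X(z^*)$ with $\|v\|\le1$. For large $k$ we have $v\in T_X(z^{k+1})$ and $\mathcal M(z^{k+1})\subset\mathcal M(z^*)$. Thus
$$-\sigma_i(z^{k+1})\le J'(z^{k+1};v)\le\max_{m\in\mathcal M(z^*)}\langle\nabla f_m(z^{k+1}),v\rangle\longrightarrow J'(z^*;v).$$
It follows that $\sigma_i(z^*)=0$.

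(iii) Lemmas 4.5, 4.3 and 4.1 give
$$c\|z^k-z^{k'}\|^\beta\le(1+2\kappa\ell C_1)\big(J(z^k)-J(z^{k'})\big).\qquad∎$$

Condition (4.3) holds if the $\tau_k$ are bounded and every block is chosen infinitely often. In cyclic order it also allows linearly growing $\tau_k$, as used in the synthetic experiment of [12].

### 4.3. Convergence of the iterative sequence

We can now prove the main result.

**Theorem 4.7.** *Let Assumption 3.1 hold with $f=f_0+R$, where $f_0,h_1,\dots,h_M$ are semialgebraic and $R$ is an exponential term, for instance $R_\varepsilon$ with any $\varepsilon>0$. Then every bounded admissible sequence converges.*

*In particular, every bounded sequence generated by Algorithm 1 converges to a point $z^*$, which is block stationary under (4.3). For each ball $\mathbb B$ there are $C,\theta>0$ such that all such sequences in $\mathbb B$ satisfy*
$$\|z^k-z^*\|\le C\big(J(z^k)-J(z^*)\big)^\theta\quad\text{for all }k\ge0 .$$
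*For fixed $\gamma$ and $\underline\tau$, these constants do not depend on the starting point, the block order or the parameters $\tau_k$.*

*Proof.* Fix $\mathbb B$ and $I\subset\mathcal A$. Gradients of semialgebraic functions are semialgebraic, so $\Phi_I|_{\mathbb B}$ is definable. Its fibre through $\bar z$ consists of the points $z\in\mathbb B\cap(\bar z+L_I)$ such that
$$\langle\nabla R(z),v_a\rangle=\phi_a(\bar z)-\langle\nabla f_0(z)+\nabla h_m(z),v_a\rangle\quad\text{for all }a=(v_a,m)\in I .$$
The right sides are semialgebraic in $z$, so the fibre is finite by Lemma 2.4. Since $\mathbb B$ was arbitrary, the problem is rigid. Apply Theorem 4.6 and let $k'\to\infty$ in (4.4), using the continuity of $J$ on $X$. ∎

**Remark 4.8.** A block stationary limit is critical if the product of the partial subdifferentials at that point lies in the full subdifferential. This inclusion is assumed everywhere in [12, Assumption 4.1(i)].

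For polyhedral $H$, criticality can also be enforced. Apply Lemma 4.2 with the single block $\mathbb R^N$, and add the lines spanned by the resulting directions to the family $\{E_i\}$. At a block stationary point $z^*$ of the enlarged family, that lemma gives
$$J'(z^*;z-z^*)\ge\sum_vs_vJ'(z^*;v)\ge0\quad\text{for all }z\in X.$$

### 4.4. Convergence without an exponential term

Let $x\in\mathbb R^{N_1}$ and $y\in\mathbb R^{N_2}$. For $2\le r\le\infty$, give $C^r$ the topology of uniform convergence on compact sets of all derivatives up to order $r$.

**Theorem 4.9.** *The problem is rigid, and hence every bounded admissible sequence converges, in each of the following cases.*

(i) *$H$ is polyhedral and $f$ is strictly convex.*

(ii) *$H$ is polyhedral and $(F,G)$ belongs to a certain dense $G_\delta$ subset of $C^r(\mathbb R^{N_1})\times C^r(\mathbb R^{N_2})$. This subset depends neither on $H$ nor on the blocks.*

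(iii) *$f=f_0+\frac1d\sum_jc_jz_j^d$, where $d\ge2$, the functions $f_0,h_1,\dots,h_M$ are polynomials of degree at most $d$, and $c$ lies outside a proper algebraic subset of $\mathbb R^N$ determined by the other data. In this case (4.4) also holds.*

*Proof.* If $H$ is polyhedral, the gradients $\nabla h_m$ are constant. So $\Phi_I$ has the same fibres as
$$\Psi_L(z)=(\pi_{L^\perp}z,\ \pi_L\nabla f(z)),\qquad L=L_I .$$

(i) If $\Psi_L(z)=\Psi_L(z')$, then $\langle\nabla f(z)-\nabla f(z'),z-z'\rangle=0$. Strict convexity gives $z=z'$.

(ii) Let $\mathcal N_j$ be the set of pairs $(F,G)$ for which, for some subspace $L$, the map $\Psi_L$ is constant on a continuum $C\subset\{\|z\|\le j\}$ of diameter at least $1/j$. These continua form a compact space, and so do the subspaces. Hence $\mathcal N_j$ is closed.

Consider the pairs obtained from polynomials by adding $\varepsilon\log\cosh$ of every coordinate, for some $\varepsilon>0$. They are dense, and by Lemma 2.4 none of them lies in any $\mathcal N_j$. So the complement of $\bigcup_j\mathcal N_j$ is a dense $G_\delta$ set with the required property.

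(iii) The set $\mathcal A$ does not depend on $c$, and $\Phi_\emptyset$ is the identity. Fix $I\ne\emptyset$. Choose $a_1,\dots,a_n\in I$ whose directions form a basis of $L_I$, and let $K$ be the $N\times n$ matrix with these columns. Each point $\bar z+Kt$ of the fibre through $\bar z$ solves
$$\phi_{a_j}(\bar z+Kt)=\phi_{a_j}(\bar z),\qquad j=1,\dots,n .$$
These equations have degree at most $d-1$ in $t$. Their homogeneous parts of degree $d-1$ form the vector
$$g(t)+K^\top\operatorname{diag}(c)(Kt)^{d-1},$$
where $g$ depends on neither $\bar z$ nor $c$.

The resultant $\Pi_I(c)$ of these $n$ forms is a polynomial in $c$. It vanishes exactly when the forms have a common nonzero complex root [7, Chapter 3]. If $\Pi_I(c)\ne0$, the homogenized system has no solution at infinity. It then has finitely many solutions, because a complex projective variety of positive dimension meets every hyperplane.

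It remains to check that $\Pi_I\not\equiv0$. Choose $n$ rows of $K$ that form an invertible matrix $K_0$, and let $c^0$ be the indicator vector of these rows. The forms $K_0^\top(K_0t)^{d-1}$ vanish together only at $t=0$. By continuity of the resultant, the same holds for $g(t)/\lambda+K_0^\top(K_0t)^{d-1}$ when $\lambda$ is large. Thus $\Pi_I(\lambda c^0)\ne0$.

Outside the zero set of $\prod_I\Pi_I$, every $\Phi_I$ is therefore a polynomial map with finite fibres. ∎

## 5. Examples

### 5.1. Coupled tensor decomposition

Take the six factor matrices of (1.2) as blocks. When one of them is updated at iteration $k$, let $K_k$ be the Khatri–Rao product of the other two factors of the same tensor.

**Corollary 5.1.** *Add $R_\varepsilon$ to (1.2), with any $\varepsilon>0$ and $\mu>0$. Let $H$ be the hybrid Gauss, joint Gauss, Laplacian or uniform coupling. Run (3.2) with $\tau_k=\gamma(\|K_k\|_2^2+\varepsilon)$, where $\gamma>1$, choosing each block infinitely often.*

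*Then, for all data and all starting points, the factor matrices converge. At the limit, each factor globally minimizes the objective when the other five are fixed.*

*Proof.* The subproblems are strongly convex, so the iteration is well defined. The partial gradient has Lipschitz constant at most $\|K_k\|_2^2+\varepsilon$. Hence (3.3) holds, with $\tau_k\ge\gamma\varepsilon$, and the objective does not increase. The objective is at least $R_\varepsilon$, which is coercive. So the iterates and the $\tau_k$ are bounded, and (4.3) holds.

Theorem 4.7 gives convergence to a block stationary point. The objective is convex in each block, which proves the last claim. ∎

### 5.2. A nonconvergent Laplacian model

Put $\psi(\alpha,\beta)=\frac12\alpha^2(\beta^2+3)$ and $b=(1,1,-1,-1,1)$. For $x,y\in\mathbb R^5$, with subscripts now denoting coordinates, define
$$
\begin{aligned}
F_0(x)&=\tfrac14x_1^4+\psi(x_3,\,x_2+x_4-2x_3)+\psi(x_3,x_5)+\psi(x_4,1-x_5),\\
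G_0(y)&=\tfrac14y_3^4+\psi(y_1,\,y_4-y_2+2y_1)+\tfrac12y_2^2 .
\end{aligned}
$$
Let $F=F_0+\langle b,\cdot\rangle$, $G=G_0-\langle b,\cdot\rangle$ and $H(x,y)=\|x-y\|_1$. Then
$$
J(x,y)=F_0(x)+G_0(y)+2\sum_{j=1}^5\max\{b_j(x_j-y_j),0\}\ge0. \tag{5.1}
$$
The Hessian of $\psi$ has nonnegative diagonal and determinant $3\alpha^2(1-\beta^2)$. So $\psi$ is convex for $|\beta|\le1$, and $J$ is convex on
$$\Omega=\big([-\tfrac14,\tfrac14]^4\times[0,1]\big)\times\big([-\tfrac14,\tfrac14]^4\times\mathbb R\big).$$

**Theorem 5.2.** *Apply (3.2) alternately to $x$ and $y$, with any constant parameter $\tau\ge1$. For a nonempty open set of starting points, the iterates are bounded, stay in $\Omega$ and do not converge. All their cluster points are global minimizers of $J$. For all sufficiently large $\tau$, condition (3.3) holds as well.*

In the proof, the coordinates $x_1,x_2,y_3,y_4$ decrease slowly to zero and their partners follow them. The ratios $x_2/x_1$ and $y_4/x_1$ rotate forever, and they drive $x_5$ back and forth.

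*Proof.* Here $k$ counts full sweeps, and a superscript $+$ denotes the next sweep. Put
$$r=x_1,\qquad h=r^2/\tau,\qquad U=x_2/r-2,\qquad V=y_4/r-2,\qquad\omega=U+\mathrm iV .$$
We show that the following conditions persist when $r>0$ is small:

- **(a)** $0\le b_j(y_j-x_j)\le4hr$ for $j=1,\dots,4$;
- **(b)** $r(1-h)\le y_3\le r$;
- **(c)** $0\le x_5\le1\le y_5$;
- **(d)** $\frac14\le|\omega|\le\frac12$.

We start where (a)–(c) hold strictly, $0.3<|\omega_0|<0.4$, and $r_0>0$ is small enough. This is a nonempty open set. All constants in $O(\cdot)$ below are absolute.

*Step 1: one sweep.* By (5.1), the subproblems separate over coordinates. Suppose that $b_j(y_j-x_j)\ge0$ and that the relevant partial derivative of $F_0$ or $G_0$ has modulus at most $2$. Then the update of coordinate $j$ is the gradient step for $F_0$ or $G_0$ with stepsize $1/\tau$, projected onto the half-line on which $b_j(y_j-x_j)\ge0$.

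Conditions (a), (b) and (d) give $x_3=r(1+O(h))$, $y_1=r(1+O(h))$, $x_4=r(2+V+O(h))$ and $y_2=r(2+U+O(h))$. Hence
$$
\begin{aligned}
\partial_1F_0/\tau&=hr,&\qquad\partial_2F_0/\tau&=hr\,(2+U+V+O(h)),\\
\partial_3G_0/\tau&=y_3^3/\tau,&\partial_4G_0/\tau&=hr\,(2+V-U+O(h)).
\end{aligned} \tag{5.2}
$$
Since $|U|+|V|\le1/\sqrt2$, these four numbers lie in $(0,3hr)$. The coordinates $x_1,x_2,y_3,y_4$ therefore decrease by exactly these amounts, as the projection is inactive for them.

For their partners we have, up to errors $O(r^3)$,
$$\partial_3F_0=(6+x_5^2)r,\quad\ \partial_4F_0=(2+V)\big(3+(1-x_5)^2\big)r,\quad\ \partial_1G_0=3r,\quad\ \partial_2G_0=(2+U)r .$$
All four lie in $[r,11r]$. The unprojected steps thus have length at least $r/\tau>7hr$, while the gap to be closed is at most $4hr+3hr$. So the projection is active, and
$$x_3^+=y_3,\qquad x_4^+=y_4,\qquad y_1^+=x_1^+,\qquad y_2^+=x_2^+ .$$

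Finally, $y_5^+=y_5$ and
$$
x_5^+=x_5+\big(x_4^2(1-x_5)-x_3^2x_5\big)/\tau . \tag{5.3}
$$
The right side is a convex combination of $x_5$, $0$ and $1$, so it needs no projection.

*Step 2: the conditions persist.* We have $r^+=r(1-h)$ and $h^+=h(1-h)^2$. The new gaps in (a) are nonnegative and at most $3hr\le4h^+r^+$. Condition (b) persists because $t\mapsto t-t^3/\tau$ is increasing on $[0,r]$. Condition (c) persists by (5.3).

Dividing the updates (5.2) by $r^+$ gives $U^+=U-hV+O(h^2)$ and $V^+=V+hU+O(h^2)$. That is,
$$
\omega^+=e^{\mathrm ih}\omega+O(h^2). \tag{5.4}
$$
Since $h-h^+\ge h^2$, the partial sums of $\sum_kh_k^2$ are at most $h_0$. Hence $|\omega_k|=|\omega_0|+O(h_0)$, and (d) persists.

*Step 3: nonconvergence.* We have $h_k\to0$, and so $r_k\to0$. Since $r_k=r_0\prod_{j<k}(1-h_j)$, the times $t_k=\sum_{j<k}h_j$ tend to infinity. By (5.4), $e^{-\mathrm it_k}\omega_k$ converges. Therefore
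$$V_k=\rho\sin(t_k+\varphi)+o(1)$$
for some $\varphi$ and some $\rho\in[\frac14,\frac12]$.

Suppose that $x_5^k\to\vartheta$. Then (5.3) reads
$$x_5^{k+1}-x_5^k=h_k\big(g(t_k)+o(1)\big),\qquad g(t):=(2+\rho\sin(t+\varphi))^2(1-\vartheta)-\vartheta .$$
Fix $\alpha<\beta$, sum over the $k$ with $t_k\in[2\pi n+\alpha,2\pi n+\beta]$, and let $n\to\infty$. The left side tends to $0$ and the right side to $\int_\alpha^\beta g$. Hence $g\equiv0$. But $g$ is nonconstant if $\vartheta\ne1$, and $g\equiv-1$ if $\vartheta=1$. So $x_5^k$ does not converge.

The first four coordinates of $x^k$ and $y^k$ lie in $(0,3r_k)$. The iterates are therefore bounded and lie in $\Omega$, and (5.1) vanishes at every cluster point. Finally, $\nabla f$ is Lipschitz on the convex set $\Omega$, so (3.3) holds for large $\tau$. ∎

By Theorem 4.7, adding $R_\varepsilon$ to this example makes Algorithm 1 converge from every starting point, for every $\varepsilon>0$.

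## 6. Concluding remarks

For smooth couplings, semialgebraic data suffice for bounded cyclic proximal block methods to converge. Theorem 5.2 shows that this fails already for the coupling $\|x-y\|_1$. The failure is exceptional, however. Under Assumption 3.1, an arbitrarily small multiple of one fixed convex function restores convergence for all semialgebraic data and all block orders. For polyhedral couplings, generic smooth parts need no modification.

Three questions remain open here. Estimate (4.4) bounds the diameter of the tail of the sequence, and we do not know whether its length is finite. We also do not know whether Assumption 3.1(iii) can be dropped from Theorem 4.7, which would allow curved kinks inside vector blocks. Finally, our results do not decide whether Corollary 5.1 holds for bounded sequences when $\varepsilon=0$ and the coupling is Laplacian or uniform.

## References

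1. C. Améndola and J. I. Rodriguez. A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite. arXiv:2608.28558, 2026.
2. H. Attouch, J. Bolte, P. Redont, and A. Soubeyran. Proximal alternating minimization and projection methods for nonconvex problems: An approach based on the Kurdyka–Łojasiewicz inequality. *Math. Oper. Res.*, 35:438–457, 2010.
3. J. Ax. On Schanuel's conjectures. *Ann. of Math.*, 93:252–268, 1971.
4. J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Math. Program.*, 195:553–603, 2022.
5. J. Bolte, S. Sabach, and M. Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Math. Program.*, 146:459–494, 2014.
6. L. Briceño-Arias, P. Gonçalves, G. Lauga, N. Pustelnik, and E. Riccietti. A flexible block-coordinate forward-backward algorithm for non-smooth and non-convex optimization. arXiv:2510.26477, 2025.
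7. D. Cox, J. Little, and D. O'Shea. *Using Algebraic Geometry*. Springer, 2nd edition, 2005.
8. S. T. Dinh, K. Kurdyka, and P. Orro. Gradient horizontal de fonctions polynomiales. *Ann. Inst. Fourier*, 59:1999–2042, 2009.
9. L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
10. L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.*, 84:497–540, 1996.
11. R. C. Farias, J. E. Cohen, and P. Comon. Exploring multimodal data fusion through joint decompositions with flexible couplings. *IEEE Trans. Signal Process.*, 64:4830–4844, 2016.
12. Y. Gao, C. Cui, W. Zhang, and D. Han. Extended alternating structure-adapted proximal gradient algorithm for nonconvex nonsmooth problems. arXiv:2406.17226, 2024.
13. P. Latafat, A. Themelis, and P. Patrinos. Block-coordinate and incremental aggregated proximal gradient methods for nonsmooth nonconvex problems. *Math. Program.*, 193:195–224, 2022.
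14. M. Nikolova and P. Tan. Alternating structure-adapted proximal gradient descent for nonconvex nonsmooth block-regularized problems. *SIAM J. Optim.*, 29:2053–2078, 2019.
15. A. Okuno. Unconditional finiteness of the number of critical points of Gaussian mixture densities. arXiv:2608.30334, 2026.
16. R. T. Rockafellar. The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and its Applications*, pages 104–127. University of North Carolina Press, 1969.
17. P. Tseng. Convergence of a block coordinate descent method for nondifferentiable minimization. *J. Optim. Theory Appl.*, 109:475–494, 2001.
18. P. Tseng and S. Yun. Block-coordinate gradient descent method for linearly constrained nonsmooth separable optimization. *J. Optim. Theory Appl.*, 140:513–535, 2009.
19. V. Voráček and T. Werner. Convergence of some convex message passing algorithms to a fixed point. In *Proc. 41st International Conference on Machine Learning*, PMLR 235, 2024.
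20. J. Warga. Minimizing certain convex functions. *J. Soc. Indust. Appl. Math.*, 11:588–593, 1963.
21. Y. Xu and W. Yin. A globally convergent algorithm for nonconvex optimization based on block coordinate update. *J. Sci. Comput.*, 72:700–734, 2017.
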